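\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dftrl}{\textnormal{\textsc{DepthFTRL}}}
\newcommand{\dogd}{\textnormal{\textsc{DepthOGD}}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimax Regret for Online Nonlinear Control via Boundary Geometry}
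\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steering an adaptive agent can often be modeled as online control of a state in a convex body, where each round can move the state by a fraction $\rho$ of its distance to the boundary. Brown, Papadimitriou and Roughgarden proved a regret bound of $O(\sqrt{T/\rho})$ for such \emph{locally controllable} dynamics. We determine the minimax regret for every convex body, interior initial state, $\rho$ and $T$, up to constant factors that are independent of the dimension. The rate is governed by the smallest range of a regularizer whose curvature grows like the inverse distance to the boundary. On strongly convex bodies of dimension at least two it is $\Theta(\sqrt T+\rho^{-1}\log(\rho T))$, and on $\ell_q$ balls with $q>2$ it is $\Theta(\sqrt T+\rho^{-1}(\rho T)^{(q-2)/(2q-2)})$. The earlier rate is asymptotically tight exactly when the boundary contains a line segment. We also give a projected gradient method which attains both explicit rates, and a variant which is within a factor $O(\log T)$ of optimal on every body without being told its curvature.
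\end{abstract}

\section{Introduction}\label{sec:intro}

A decision maker who interacts repeatedly with an adaptive agent can usually change the agent's behavior only gradually. \citet{BPR24} capture this in a model of online nonlinear control that covers Stackelberg problems in prediction, recommendation, pricing and repeated games. The agent's behavior is a state in a convex body $\Y$, and the losses are adversarial convex functions of that state. The dynamics are only required to be \emph{$\rho$-locally controllable}: from a state at distance $\pi$ from the boundary, every point within distance $\rho\pi$ can be reached in one round.

Their main theorem states that, when $\Y$ lies between balls of radii $r$ and $R$ about the initial state, an algorithm called \textsc{NestedOCO} has regret at most
\begin{equation}\label{eq:bpr}
2L\sqrt{\bigl(1+R(r\rho)^{-1}\bigr)\,TG\gamma^{-1}}
\end{equation}
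for $L$-Lipschitz losses. Here $G$ is the range of a $\gamma$-strongly convex regularizer. The algorithm keeps a fixed margin $\delta$ from the boundary and takes steps of length at most $\rho\delta$. Even for a constant linear loss on the unit ball, the margin costs $\delta T$ and the short steps cost $\Omega(\min\{T,1/(\rho\delta)\})$. So no choice of $\delta$ removes the factor $\rho^{-1/2}$.

We show that the true price of local controllability depends on the shape of $\Y$, and we determine it for every shape. In Section~\ref{sec:model} we define a geometric quantity $\Gamma(\epsilon)$, the least range of a regularizer whose curvature is at least the inverse distance to the boundary, measured at resolution $\epsilon$. Let $H$ be the number of rounds needed to move distance $R/2$ from the initial state. Theorem~\ref{thm:main} shows that the minimax regret is, up to universal constants,
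\[
L\cdot\min\Bigl\{RT,\;\; R\sqrt T+RH+\inf_{0<\epsilon\le R}\bigl(\epsilon T+\Gamma(\epsilon)/\rho\bigr)\Bigr\}.
\]
This is never more than a constant times \eqref{eq:bpr}, and it needs no additional assumption. The optimal regularizer is defined by a variational problem, and we do not claim that it can be computed efficiently. Theorems~\ref{thm:ogd} and~\ref{thm:unknown} give gradient methods which avoid it and lose at most a logarithmic factor. In Section~\ref{sec:apps} we evaluate the rate for several families. For a fixed body of dimension at least two and $\rho T\ge2$, we obtain the following.
\begin{itemize}
\item {\bf Strongly convex bodies:} The minimax regret is $\Theta(\sqrt T+\rho^{-1}\log(\rho T))$, and no body has a better rate. At $\rho=T^{-1/2}$ this is $\sqrt T\log T$, where \eqref{eq:bpr} gives $T^{3/4}$.
\item {\bf Uniformly convex bodies:} With exponent $q>2$, the regret is $O(\sqrt T+\rho^{-1}(\rho T)^{(q-2)/(2q-2)})$. This is tight for $\ell_q$ balls.
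\item {\bf Flat boundaries:} If the boundary contains a segment, the minimax regret is $\Theta(\sqrt{T/\rho})$. If it does not, regret $(1+o(1))LR\sqrt T$ is attainable for every fixed $\rho$.
\end{itemize}

\subsection{Related Work}

\paragraph{Online control.} The closest work is \citet{BPR24}. We take from it the model and the idea of running an online learner over states while an oracle finds the actions. Its lower bounds concern disturbances, linear policies, and dynamics which cannot hold a state. We know of no later improvement to \eqref{eq:bpr}, and of no earlier lower bound on its dependence on $\rho$. For linear systems, regret has been studied against linear policies \citep{ABHKS19} and against steady states \citep{HHAL26}, and \citet{Xu26} proves a minimax equivalence with online learning under switching costs. That equivalence assumes unconstrained inputs, whereas here the reachable set collapses at the boundary.

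\paragraph{Learning with limited movement.} Tight bounds are known under a budget on the number of switches \citep{CYLK20} or on the total distance moved \citep{WWYZ21}; see also \citet{Patel26} for dynamic regret. The $T/S$ lower bound of \citet{WWYZ21} for distance budget $S$ expresses the same trade-off that arises along a flat piece of our boundary. \citet{PX26} obtain optimal rates on general convex sets under a different state-dependent constraint, which comes from inventory carryover. In these models the learner cannot gain speed by retreating from the boundary.

\paragraph{Optimal regularizers.} Building a convex function from an extremal martingale problem is a classical technique \citep{Pisier75}. \citet{SST11} and \citet{GSJ24} use it to show that regularization is nearly optimal, and then optimal up to constants, for online linear optimization with free movement. Our lower bound follows this plan. Its new ingredients are a position-dependent weight and a sequence of stopping times tied to the controller's own state.

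\paragraph{Curved decision sets.} Curvature gives fast rates under a growth condition on the losses \citep{HLGS17,KAP21} and speeds up projection-free learning \citep{Mhammedi22}. The exponent $(q-2)/(2q-2)$ also appears in the stochastic bounds of \citet{TI24}. Our losses are unrestricted, and curvature reduces the cost of control while the $\sqrt T$ term remains. Our gradient method applies the step size rule of \citet{BHR07} to curvature supplied by the constraint.

\section{Model and Preliminaries}\label{sec:model}

The state space $\Y\subset\R^n$ is compact and convex, and the initial state $y_0=0$ lies in its interior. Norms are Euclidean. The \emph{depth} $\pi(y)$ of $y\in\Y$ is its distance to the boundary, and $\pi=0$ outside $\Y$. Depth is $1$-Lipschitz, and it is concave on $\Y$. We set $r=\pi(0)$ and $R=\max_{y\in\Y}\norm y$.

In round $t$ the controller knows the dynamics $D_t:\X\times\Y\to\Y$ and selects an action $x_t\in\X$. The state becomes $y_t=D_t(x_t,y_{t-1})$, and a convex $L$-Lipschitz loss $f_t$ is revealed. The regret is
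\[
\Reg_T=\sum_{t=1}^Tf_t(y_t)-\min_{u\in\Y}\sum_{t=1}^Tf_t(u).
\]
Let $g_t$ be a subgradient of $f_t/L$ at $y_t$ with $\norm{g_t}\le1$. Then $\Reg_T/L$ is at most the \emph{linearized regret} $\max_{u\in\Y}\sum_t\ip{g_t}{y_t-u}$, which is the quantity our upper bounds control.

\subsection{Local Controllability and Feasible Paths}

\begin{definition}[Local Controllability; \citealp{BPR24}]
Let $\rho\in(0,1]$. The dynamics are $\rho$-locally controllable if, for all $t$ and $y\in\Y$, the set $D_t(\X,y)$ contains the closed ball of radius $\rho\pi(y)$ about $y$.
\end{definition}

A sequence in $\Y$ is a \emph{$\rho$-path} if $\norm{y_{t+1}-y_t}\le\rho\pi(y_t)$ for all $t$. Any $\rho$-path from the origin can be followed exactly, using one call per round to the oracle of \citet{BPR24}, which minimizes $\norm{D_t(x,y_{t-1})-y_t}^2$ over $x$. We therefore describe algorithms by the states they choose. Conversely, the \emph{slowest dynamics}
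\begin{equation}\label{eq:slow}
D(x,y)=y+\rho\pi(y)x,\qquad\norm x\le1,
\end{equation}
are $\rho$-locally controllable and allow only $\rho$-paths.

The \emph{minimax regret} is the best guarantee that local controllability implies on $\Y$:
\[
V_T(\Y,\rho)=\sup_{\text{dynamics}}\ \inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_T}\E[\Reg_T].
\]
The first supremum is over $\rho$-locally controllable dynamics, and algorithms may be randomized. Our algorithms are deterministic, so their guarantees also hold for adaptively chosen losses.

The initial state enters through the \emph{escape time} $H$. This is the least $t$ such that some $\rho$-path from $y_0=0$ has $\norm{y_t}\ge R/2$.

\subsection{Regularizers vs.\ Chords}

A controller which tolerates error $\epsilon$ in following a point $z$ moves fastest by standing at the deepest state near $z$. Accordingly, define
\[
\pi_\epsilon(z)=\max\{\pi(y):y\in\Y,\ \norm{y-z}\le\epsilon\}.
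\]

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(a)] $\pi_\epsilon(z)$ is $1$-Lipschitz in $z$ and jointly concave in $(z,\epsilon)\in\Y\times[0,\infty)$. Also $\pi\le\pi_\epsilon\le\pi+\epsilon$, and $\pi_{\lambda\epsilon}\le\lambda\pi_\epsilon$ for $\lambda\ge1$.
\item[(b)] $H\le\lceil R/(r\rho)\rceil$, and some $\rho$-path of $H$ steps leads from $0$ to a point $p$ with $\pi(p)\ge R/(2\rho H)$.
\item[(c)] For $0<\epsilon\le R$, both $\pi_\epsilon\ge\epsilon r/R$ and $\pi_\epsilon\ge\epsilon/(4\rho H)$ hold on $\Y$.
\end{enumerate}
\end{lemma}

\begin{definition}[Admissible Regularizers]
A bounded function $\psi:\Y\to\R$ is $\epsilon$-admissible if
\begin{equation}\label{eq:adm}
\frac{\psi(z+v)+\psi(z-v)}2-\psi(z)\ge\frac{\norm v^2}{\pi_\epsilon(z)}\qquad\text{whenever }z\pm v\in\Y.
\end{equation}
Let $\Gamma(\epsilon)$ be the infimum of $\osc\psi=\sup\psi-\inf\psi$ over all $\epsilon$-admissible $\psi$.
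\end{definition}

\begin{definition}[Chord Modulus]
Let $\kappa(\epsilon)=\max\{\norm v^2/\pi_\epsilon(z):z\pm v\in\Y\}$.
\end{definition}

Both functions depend only on the shape of $\Y$. The modulus $\kappa$ records the single worst chord, while $\Gamma$ also records how chords of different lengths accumulate.

\begin{proposition}\label{prop:basic}
For $0<\epsilon\le R$ we have $R/2\le\kappa(\epsilon)\le\Gamma(\epsilon)\le R^3/(r\epsilon)$. The function $\kappa(\epsilon)$ is nonincreasing, and $\epsilon\kappa(\epsilon)$ is nondecreasing. The value of $\Gamma(\epsilon)$ is unchanged if $\psi$ must be convex and lower semicontinuous.
\end{proposition}

Lemma~\ref{lem:geom} and Proposition~\ref{prop:basic} are proved in Appendix~\ref{app:model}.

\section{Optimal Algorithms for Locally Controllable Dynamics}\label{sec:alg}

Section~\ref{sec:main} presents the main theorem and the algorithm $\dftrl$ which attains it. Section~\ref{sec:ogd} gives the gradient method $\dogd$, which needs only an upper bound on $\kappa$. Section~\ref{sec:unknown} removes the need for that bound, and Section~\ref{sec:dist} allows disturbances.

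\subsection{Minimax Regret via Admissible Regularizers}\label{sec:main}

The algorithm runs Follow the Regularized Leader over all of $\Y$ with an admissible regularizer. Its iterate $z_t$ then moves at speed $O(\rho\pi_\epsilon(z_t))$. A proximal map pushes $z_t$ inward by at most $\epsilon$, to a point where that speed is feasible. The true state merges with the resulting path at a geometric rate.

\begin{algorithm}[ht]
\caption{Depth-Regularized Leader ($\dftrl$).}
\begin{algorithmic}
\STATE Input: $\epsilon\in(0,R]$ and a convex, lower semicontinuous, $\epsilon$-admissible $\psi$
\STATE Let $\Psi(z)=3\psi(z)/\rho+\sqrt T\norm z^2/R$
\STATE Let $P(z)=\argmin_y\{\frac12\norm{y-z}^2-\epsilon^2\log\pi(y)\}$
\FOR{$t=1$ to $T$}
\STATE Let $z_t=\argmin_{z\in\Y}\{\Psi(z)+\sum_{s<t}\ip{g_s}{z}\}$
\STATE If $t\le H$, take the next step of the path to $p$ from Lemma~\ref{lem:geom}(b)
\STATE If $t>H$, move to $y_t=\lambda_tp+(1-\lambda_t)P(z_t)$, where $\lambda_t=(1-\frac1{4H})^{t-H}$
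\STATE Observe $g_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Minimax Regret on Every Convex Body]\label{thm:main}
For any $\Y$, $\rho\in(0,1]$ and $T\ge1$, let
\[
\Phi_T(\Y,\rho)=\min\Bigl\{RT,\;\;R\sqrt T+RH+\inf_{0<\epsilon\le R}\bigl(\epsilon T+\Gamma(\epsilon)/\rho\bigr)\Bigr\}.
\]
Then
\[
\tfrac1{62}\,L\,\Phi_T(\Y,\rho)\;\le\;V_T(\Y,\rho)\;\le\;10\,L\,\Phi_T(\Y,\rho).
\]
The upper bound is attained with $T$ oracle calls, either by staying at the origin or by $\dftrl$, which satisfies
\begin{equation}\label{eq:upper}
\Reg_T\le L\bigl(2R\sqrt T+10RH+\epsilon T+3\osc(\psi)/\rho\bigr).
\end{equation}
The lower bound holds for the dynamics \eqref{eq:slow} and linear losses fixed in advance.
\end{theorem}

To compare with \eqref{eq:bpr}, let $\Lambda=R/(r\rho)\ge1$. Strong convexity forces $G/\gamma\ge R^2/2$, so \eqref{eq:bpr} is at least $LR\sqrt{2\Lambda T}$. On the other hand, $\Phi_T\le5R\sqrt{\Lambda T}$. This is immediate if $T\le\Lambda$. Otherwise, take $\epsilon=R\sqrt{\Lambda/T}$ and use $H\le2\Lambda$ and $\Gamma(\epsilon)\le R^3/(r\epsilon)$. The earlier rate thus corresponds to the worst-case estimate of $\Gamma$ in Proposition~\ref{prop:basic}.

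The lower bound turns any low-regret controller into an admissible regularizer. In each round, the adversary runs a martingale in $\Y$ until it is at distance $\epsilon$ from the controller's state. This forces expected regret $\epsilon$ against the martingale's final value. Because the controller moves slowly, each round uses only $O(\rho\epsilon)$ of the martingale's quadratic variation, weighted by $1/\pi_\epsilon$. A regret bound therefore limits the weighted variation of every martingale, and the associated value function yields the regularizer. Appendix~\ref{app:upper} proves the upper bound and Appendix~\ref{app:lower} the lower bound.

\subsection{Efficient Updates via Projected Gradient Descent}\label{sec:ogd}

Our second algorithm runs gradient descent with step size $\rho\delta_t$ on the convex set $\{\pi\ge\delta_t\}$. It reduces the margin $\delta_t$ only when the depth constraint binds, at a rate set by the Lagrange multiplier.

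\begin{algorithm}[ht]
\caption{Gradient Descent with a Shrinking Margin ($\dogd$).}
\begin{algorithmic}
\STATE Input: a nonincreasing function $k:(0,R]\to(0,\infty)$
\STATE Let $y_1=0$ and $\delta_1=\min\{r/2,\ R/(\rho\sqrt T)\}$
\FOR{$t=1$ to $T$}
\STATE Move to $y_t$, observe $g_t$, and let $\eta_t=\rho\delta_t$
\STATE Let $y_{t+1}$ be the projection of $y_t-\eta_tg_t$ onto $\{y:\pi(y)\ge\delta_t\}$
\STATE Take a multiplier $\mu_t\ge0$ and a supergradient $s_t$ of $\pi|_\Y$ at $y_{t+1}$ such that
\STATE \qquad $g_t+(y_{t+1}-y_t)/\eta_t=\mu_ts_t$ \quad and \quad $\mu_t(\pi(y_{t+1})-\delta_t)=0$
\STATE If $\mu_t=0$, let $\delta_{t+1}=\delta_t$
\STATE If $\mu_t>0$, let $\epsilon_t=\delta_t/\norm{s_t}$ and $1/\delta_{t+1}=1/\delta_t+\rho\mu_t/k(\epsilon_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ogd}
If $k\ge\kappa$ on $(0,R]$, then simultaneously for all $\epsilon\in(0,R]$, $\dogd$ satisfies
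\[
\frac{\Reg_T}L\le R\sqrt T+\frac{R^2}{r\rho}+4\epsilon T+\frac8\rho\int_{\epsilon r/(6R)}^{r/2}k(\max\{s,\epsilon\})\,\frac{ds}s .
\]
The integral is at most $k(\epsilon)\log(3R/\epsilon)$. The same bound holds for the linearized regret over every initial segment of rounds.
\end{theorem}

The analysis appears in Appendix~\ref{app:ogd}.

\subsection{Unknown Curvature}\label{sec:unknown}

The chord modulus may itself be hard to compute. Linearized regret is observable, however, so the controller can guess the modulus and restart when a guess is refuted.

\begin{theorem}\label{thm:unknown}
There is an algorithm which is given no bound on $\kappa$ or $\Gamma$ and has regret at most $C\log(2T)\,V_T(\Y,\rho)$, for a universal constant $C$. It solves at most $T$ convex programs in advance. Each round then uses at most one step of $\dogd$, one linear optimization over $\Y$, and one oracle call.
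\end{theorem}

Appendix~\ref{app:unknown} describes and analyzes the restart scheme.

\subsection{Adversarial Disturbances}\label{sec:dist}

\citet[Theorem 2]{BPR24} handle disturbances by reserving part of each step for a correction. Their argument applies to our paths as well, and it replaces their term $O(\sqrt{T/(\alpha\rho)})$ with the rate of Theorem~\ref{thm:main}.

\begin{corollary}
Let $\alpha\in(0,1)$ and $\beta=(1-\alpha)\rho/(1+\rho)$. Suppose $y_t=D_t(x_t,y_{t-1})+w_t$, where $\norm{w_t}\le\beta\,\pi(D_t(x_t,y_{t-1}))$ and $\sum_t\norm{w_t}\le E$. Then regret $10L\,\Phi_T(\Y,\alpha\rho)+LE$ is attainable.
\end{corollary}
\begin{proof}
Simulate the algorithm of Theorem~\ref{thm:main} with parameter $\alpha\rho$, and target its states $\hat y_t$. If $y_t=\hat y_t+w_t$, then
\[
\norm{\hat y_{t+1}-y_t}\le(\alpha\rho+\beta)\pi(\hat y_t)=\rho(1-\beta)\pi(\hat y_t)\le\rho\pi(y_t).
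\]
By induction every target is reachable. The losses at $y_t$ and $\hat y_t$ differ by at most $L\norm{w_t}$.
\end{proof}

\section{Applications for Curved and Flat State Spaces}\label{sec:apps}

We now evaluate the minimax regret on specific bodies. All proofs for this section are in Appendix~\ref{app:apps}. Say that $\Y$ is \emph{$(\nu,q)$-uniformly convex} if $\pi(z)\ge\nu\norm v^q$ whenever $z\pm v\in\Y$.

\subsection{Strongly Convex Bodies}

Strong convexity is the case $q=2$. A ball of radius $R$ has $\nu=1/(2R)$, since $\norm z^2+\norm v^2\le R^2$. Balls are the state spaces in both explicit families of action-linear dynamics given by \citet[Examples 1 and 2]{BPR24}.

\begin{theorem}[Regret over Strongly Convex Bodies]\label{thm:strong}
Let $\rho T\ge2$. If $\Y$ is $(\nu,2)$-uniformly convex, then $\dogd$ with $k\equiv1/\nu$ satisfies
\[
\Reg_T\le LR\sqrt T+\frac L\rho\Bigl(\frac{5R^2}r+\frac8\nu\log(3\rho T)\Bigr).
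\]
Conversely, for a universal $c>0$, every convex body of dimension $n\ge2$ has
\[
V_T(\Y,\rho)\ge cL\Bigl(R\sqrt T+\frac{r^2}{R\rho}\log(\rho T)\Bigr).
\]
\end{theorem}

For a ball centered at the origin, these bounds match up to universal constants in every dimension $n\ge2$. In dimension one the logarithm disappears, although $\kappa=\Theta(1)$ for both the unit interval and the unit disc. So $\Gamma$ cannot be replaced by $\kappa$ in Theorem~\ref{thm:main}.

\begin{example}\label{ex:interval}
For $\Y=[-1,1]$ and $\rho T\ge1$, we have $V_T(\Y,\rho)=\Theta(L(\sqrt T+1/\rho))$.
\end{example}

\subsection{Uniformly Convex Bodies}

As the boundary flattens, the cost of control rises toward $\sqrt{T/\rho}$.

\begin{theorem}[Regret over Uniformly Convex Bodies]\label{thm:uniform}
Let $\rho T\ge2$ and $2<q<\infty$. If $\Y$ is $(\nu,q)$-uniformly convex, then $\dogd$ with a suitable $k$ has regret
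\[
O\Bigl(L\sqrt T+L\rho^{-1}(\rho T)^{\frac{q-2}{2q-2}}\Bigr),
\]
with constants depending only on $\nu,q,r,R$. For the unit $\ell_q$ ball in any fixed dimension $n\ge2$, this is the order of $V_T(\Y,\rho)$.
\end{theorem}

\subsection{Flat Boundaries}

We can say exactly when $\rho$ affects the coefficient of $\sqrt T$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
If the boundary of $\Y$ contains a segment of length $2\ell>0$, then
\[
V_T(\Y,\rho)\ge\tfrac1{62}L\min\bigl\{RT,\ 2\ell\sqrt{T/\rho}\bigr\}.
\]
If it contains no segment, then $\limsup_{T\to\infty}V_T(\Y,\rho)/\sqrt T\le LR$ for every $\rho\in(0,1]$.
\end{theorem}

In particular, on a polytope of dimension at least two, beating $\sqrt{T/\rho}$ requires information about the dynamics beyond weak local controllability. The factor $\sqrt{R/r}$ in \eqref{eq:bpr} is also necessary on some bodies, so any improved rate has to use more of the geometry than $r$ and $R$.

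\begin{example}\label{ex:wedge}
Let $r\le1/2$, and let $K\subset\R^2$ be the convex hull of $(1,0)$ and the disc of radius $r$ about the origin. Then $\Y=K\times[-1,1]$ has $R=\sqrt2$ and $V_T(\Y,\rho)=\Theta(L\min\{T,\sqrt{T/(r\rho)}\})$, with universal constants.
\end{example}

\clearpage
\appendix

\section{Omitted Proofs for Section~\ref{sec:model}}\label{app:model}

By rescaling the losses, we take $L=1$ in all appendices.

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
(a) The formula $\pi_\epsilon(z)=\max_{\norm e\le\epsilon}\pi(z+e)$ gives the Lipschitz property and $\pi\le\pi_\epsilon\le\pi+\epsilon$. Suppose $y,y'\in\Y$ attain $\pi_\epsilon(z)$ and $\pi_{\epsilon'}(z')$. A convex combination of $y$ and $y'$ is feasible for the same combination of $(z,\epsilon)$ and $(z',\epsilon')$, so joint concavity follows from concavity of $\pi$. Concavity in $\epsilon$ and $\pi_0\ge0$ give $\pi_{\lambda\epsilon}\le\lambda\pi_\epsilon$.

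(b) Take $u\in\Y$ with $\norm u=R$. Depth is at least $r/2$ on the segment from $0$ to $u/2$. Steps of length $\rho r/2$ therefore cover it in $\lceil R/(r\rho)\rceil$ rounds. Next, a path which escapes in $H$ rounds has a step of length at least $R/(2H)$. That step starts from a point $p$ with $\rho\pi(p)\ge R/(2H)$. Follow the path to $p$ and wait there.

(c) The points $(1-\epsilon/R)z$ and $z+\frac\epsilon{2R}(p-z)$ lie in $\Y$ within distance $\epsilon$ of $z$. By concavity, their depths are at least $\epsilon r/R$ and $\epsilon\pi(p)/(2R)\ge\epsilon/(4\rho H)$, respectively.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Let $\Delta\ge R$ be the diameter of $\Y$. All depths are at most $\Delta/2$, so a longest chord gives $\kappa\ge\Delta/2$. The left side of \eqref{eq:adm} is at most $\osc\psi$, so $\kappa\le\Gamma$. By Lemma~\ref{lem:geom}(c), the function $R\norm z^2/(r\epsilon)$ is admissible, which bounds $\Gamma$. The monotonicity claims hold because $\pi_\epsilon$ is nondecreasing in $\epsilon$ and $\pi_\epsilon/\epsilon$ is nonincreasing.

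An admissible $\psi$ is bounded and midpoint convex. By the Bernstein--Doetsch theorem, it is convex on the interior of $\Y$. The closure of this restriction is convex and lower semicontinuous, and it equals $\bar\psi(z)=\lim_{\lambda\uparrow1}\psi(\lambda z)$ on $\Y$ \citep[Theorem 7.5]{Rock70}. Hence $\osc\bar\psi\le\osc\psi$. Applying \eqref{eq:adm} to $(\lambda z,\lambda v)$ and letting $\lambda\uparrow1$ shows that $\bar\psi$ is admissible.
\end{proof}

\section{Analysis for \texorpdfstring{$\dftrl$}{DepthFTRL}}\label{app:upper}

We first check that the proximal map supplies the depth promised by $\pi_\epsilon$.

\begin{lemma}\label{lem:prox}
The map $P$ is $1$-Lipschitz. For $z\in\Y$, it satisfies $\norm{P(z)-z}\le\epsilon$ and $\pi(P(z))\ge\pi_\epsilon(z)/2$.
\end{lemma}
\begin{proof}
The function $-\epsilon^2\log\pi$, with value $+\infty$ where $\pi=0$, is closed, proper and convex. Its proximal map $P$ is therefore well defined and $1$-Lipschitz \citep[Section 31]{Rock70}.

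Let $y=P(z)$ and $\lambda\in(0,1)$. The point $(1-\lambda)y+\lambda z$ has depth at least $(1-\lambda)\pi(y)$. Comparing its objective value with that of $y$ gives
\[
\tfrac12\bigl(1-(1-\lambda)^2\bigr)\norm{y-z}^2\le-\epsilon^2\log(1-\lambda).
\]
Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $\norm{y-z}\le\epsilon$. Comparing instead with a point that attains $\pi_\epsilon(z)$ gives $-\log\pi(y)\le\frac12-\log\pi_\epsilon(z)$, and $e^{-1/2}>1/2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
\emph{Stability.} Let $F_t(z)=\Psi(z)+\sum_{s\le t}\ip{g_s}z$, so that $z_{t+1}$ minimizes $F_t$ over $\Y$. Put $d=\norm{z_{t+1}-z_t}$, $m=(z_t+z_{t+1})/2$, and
\[
a=\frac{d^2}4\Bigl(\frac3{\rho\pi_\epsilon(m)}+\frac{\sqrt T}R\Bigr).
\]
By \eqref{eq:adm}, both $F=F_{t-1}$ and $F=F_t$ satisfy $F(z_t)+F(z_{t+1})\ge2F(m)+2a\ge2\min F+2a$. Thus
\[
F_{t-1}(z_{t+1})-F_{t-1}(z_t)\ge2a,\qquad F_t(z_t)-F_t(z_{t+1})\ge2a.
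\]
Adding these gives $4a\le\ip{g_t}{z_t-z_{t+1}}\le d$. Hence $d\le R/\sqrt T$, and $3d\le\rho\pi_\epsilon(m)\le\rho\pi_\epsilon(z_t)+d/2$. In particular $d\le\rho\pi_\epsilon(z_t)/2$. By Lemma~\ref{lem:prox}, the points $\hat y_t=P(z_t)$ form a $\rho$-path.

\emph{Feasibility.} The first $H$ steps are feasible and end at $y_H=p$, which agrees with the formula for $y_t$ when $\lambda_H=1$. For $t\ge H$,
\[
y_{t+1}-y_t=(\lambda_t-\lambda_{t+1})(\hat y_{t+1}-p)+(1-\lambda_t)(\hat y_{t+1}-\hat y_t).
\]
The first term has norm at most $\lambda_tR/(2H)\le\lambda_t\rho\pi(p)$. The second has norm at most $(1-\lambda_t)\rho\pi(\hat y_t)$. By concavity of $\pi$, their sum is at most $\rho\pi(y_t)$.

\emph{Regret.} Fix $u\in\Y$. Telescoping $F_t(z_{t+1})\ge F_{t-1}(z_t)+\ip{g_t}{z_{t+1}}$ and using $F_T(z_{T+1})\le F_T(u)$ gives the usual bound
\[
\sum_t\ip{g_t}{z_{t+1}-u}\le\Psi(u)-\Psi(z_1)\le3\osc(\psi)/\rho+R\sqrt T.
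\]
It remains to replace $z_{t+1}$ by $y_t$. We have
\[
\sum_t\norm{z_{t+1}-z_t}\le R\sqrt T,\qquad\sum_t\norm{z_t-\hat y_t}\le\epsilon T,\qquad\sum_t\norm{\hat y_t-y_t}\le2RH+2R\sum_{t>H}\lambda_t\le10RH.
\]
Together these prove \eqref{eq:upper}. Staying at the origin has regret at most $RT$. Choosing the better option, with $\epsilon$ and $\psi$ nearly optimal, gives regret at most $10\Phi_T$.
\end{proof}

\section{Lower Bound for Theorem~\ref{thm:main}}\label{app:lower}

Fix an algorithm for the dynamics \eqref{eq:slow}. Suppose its expected regret is at most $V$ on every fixed sequence of losses $\ip{g_t}\cdot$ with $\norm{g_t}\le1$. We show that $\Phi_T\le62V$. This is clear if $V\ge RT/2$, so assume $V<RT/2$.

\subsection{Initial Reductions}

We may assume that the algorithm is deterministic. Indeed, the expected state $\bar y_t=\E y_t$ is a function of $g_1,\dots,g_{t-1}$, and its regret on linear losses equals the expected regret of the algorithm. These states form a $\rho$-path, since $\norm{\bar y_{t+1}-\bar y_t}\le\rho\,\E\pi(y_t)\le\rho\pi(\bar y_t)$. Thus
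\begin{equation}\label{eq:V}
\sum_{t=1}^T\ip{g_t}{y_t-u}\le V\qquad\text{for all $u\in\Y$ and all sequences with $\norm{g_t}\le1$.}
\end{equation}

Take $u\in\Y$ with $\norm u=R$, and let $g_t=\xi_tu/R$ for independent uniform signs $\xi_t$. The algorithm has expected loss zero. The better of the comparators $0$ and $u$ has expected loss $-\frac R2\E|\sum_t\xi_t|$. Since $\E|\sum_t\xi_t|\ge\sqrt{T/2}$ \citep{Szarek76}, we get $V\ge R\sqrt T/3$.

Next let $g_t=-u/R$ in every round. The regret against $u$ is nonnegative in each round, and at least $R/2$ in rounds $t<H$. So $V\ge\frac R2\min\{H-1,T\}$. As $V<RT/2$, we conclude that
\begin{equation}\label{eq:easy}
R\sqrt T\le3V,\qquad H\le T,\qquad RH\le2V+R\le5V.
\end{equation}

\subsection{Regularizers from Martingales}

Set $\epsilon=2V/T\in(0,R)$ and $\omega=\epsilon/(4\rho H)$. By Lemma~\ref{lem:geom}(c), $\pi_\epsilon\ge\omega$ on $\Y$. Fix $h>0$ small enough that
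\begin{equation}\label{eq:h}
(\epsilon+h)^2\le\epsilon^2+\rho\epsilon\omega/2.
\end{equation}
A \emph{walk from $z$} is a $\Y$-valued process $M_0=z$, $M_i=M_{i-1}+\xi_iv_i$, with a fixed finite number $N$ of steps. The $\xi_i$ are independent uniform signs generating a filtration $(\F_i)$. Each $v_i$ is $\F_{i-1}$-measurable with $\norm{v_i}\le h$. Define
\[
Q_j=\sum_{i=1}^j\frac{\norm{v_i}^2}{\pi_\epsilon(M_{i-1})},\qquad U(z)=\sup_{\text{walks from }z}\E Q_N,\qquad\bar U=\sup_{z\in\Y}U(z).
\]
Since $\E\sum_i\norm{v_i}^2=\E\norm{M_N}^2-\norm z^2$, we have $0\le U\le R^2/\omega$. In particular $\bar U$ is finite.

\begin{lemma}\label{lem:bellman}
The function $-2U$ is $\epsilon$-admissible, and so $\Gamma(\epsilon)\le2\bar U$.
\end{lemma}
\begin{proof}
Suppose $z\pm e\in\Y$ and $\norm e\le h$. Take one step to $z\pm e$ and continue with nearly optimal walks, padded with zero steps to a common length. This shows that
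\begin{equation}\label{eq:bellman}
2U(z)-U(z+e)-U(z-e)\ge2\norm e^2/\pi_\epsilon(z).
\end{equation}
Given any $z\pm v\in\Y$, choose an integer $m\ge1$ such that $e=v/m$ has norm at most $h$. Let $z_j=z+je$. Concavity and nonnegativity give $\pi_\epsilon(z_j)\le2\pi_\epsilon(z)$ for $|j|\le m$. Sum \eqref{eq:bellman} at the points $z_j$, $|j|<m$, with weights $m-|j|$. The weights total $m^2$ and the left sides telescope, so
\[
2U(z)-U(z+v)-U(z-v)\ge\frac{m^2\norm e^2}{\pi_\epsilon(z)}=\frac{\norm v^2}{\pi_\epsilon(z)}.
\]
This is \eqref{eq:adm} for $\psi=-2U$.
\end{proof}

\subsection{Adversaries from Martingales}

\begin{lemma}\label{lem:chase}
$\bar U\le26\rho V$.
\end{lemma}
\begin{proof}
Fix a walk with any starting point, and let $\sigma_0=0$. In round $t$, the state $y_t$ is determined by $g_1,\dots,g_{t-1}$. Define
\[
\sigma_t=\min\{i\ge\sigma_{t-1}:\ \norm{M_i-y_t}\ge\epsilon\ \text{ or }\ i=N\}.
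\]
Let $g_t$ be the unit vector in the direction of $y_t-M_{\sigma_t}$, or zero if these points coincide. By induction, $y_t$ is $\F_{\sigma_{t-1}}$-measurable, $\sigma_t$ is a stopping time, and $g_t$ is $\F_{\sigma_t}$-measurable. Put $q_t=\Pr(\sigma_t<N)$, which is nonincreasing in $t$.

\emph{The walk is likely to finish.} Apply \eqref{eq:V} to each realization, with $u=M_N$. Since $\E[M_N\mid\F_{\sigma_t}]=M_{\sigma_t}$,
\begin{equation}\label{eq:alive}
V\ge\sum_{t=1}^T\E\ip{g_t}{y_t-M_N}=\sum_{t=1}^T\E\norm{y_t-M_{\sigma_t}}\ge\epsilon\sum_{t=1}^Tq_t.
\end{equation}
As $\epsilon T=2V$, it follows that $q_T\le1/2$.

\emph{Each round uses little variation.} Condition on $\F_{\sigma_{t-1}}$, and write $\E'$ for the conditional expectation. The walk advances in round $t$ only if $\sigma_{t-1}<N$ and $\norm{M_{\sigma_{t-1}}-y_t}<\epsilon$, so assume both. Then $\norm{M_{\sigma_t}-y_t}\le\epsilon+h$. Orthogonality of martingale increments and \eqref{eq:h} give
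\begin{equation}\label{eq:var}
\E'\sum_{\sigma_{t-1}<i\le\sigma_t}\norm{v_i}^2\le\epsilon^2-\norm{M_{\sigma_{t-1}}-y_t}^2+\rho\epsilon\omega/2.
\end{equation}
For $t=1$, we use $\pi_\epsilon\ge\omega$ and $H\le T$ to obtain
\begin{equation}\label{eq:first}
\E Q_{\sigma_1}\le\epsilon^2/\omega+\rho\epsilon/2=4\rho\epsilon H+\rho\epsilon/2\le5\rho\epsilon T=10\rho V.
\end{equation}
For $t\ge2$, let $x=\norm{y_t-y_{t-1}}/\epsilon$. Since $\sigma_{t-1}<N$, we have $\norm{M_{\sigma_{t-1}}-y_{t-1}}\ge\epsilon$. Hence $x>0$ and $\norm{M_{\sigma_{t-1}}-y_t}\ge\epsilon(1-x)_+$. For $\sigma_{t-1}\le i<\sigma_t$, the point $M_i$ is within $(1+x)\epsilon$ of $y_{t-1}$. The path constraint and Lemma~\ref{lem:geom}(a) then give
\[
\epsilon x/\rho\le\pi(y_{t-1})\le\pi_{(1+x)\epsilon}(M_i)\le(1+x)\pi_\epsilon(M_i).
\]
So every weight $1/\pi_\epsilon(M_i)$ used in this round is at most $\min\{\rho(1+x)/(\epsilon x),\,1/\omega\}$. Multiplying \eqref{eq:var} by this $\F_{\sigma_{t-1}}$-measurable bound yields
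\[
\E'[Q_{\sigma_t}-Q_{\sigma_{t-1}}]\le\rho\epsilon\,\frac{(1+x)\bigl(1-(1-x)_+^2\bigr)}x+\frac{\rho\epsilon}2\le3\rho\epsilon.
\]
For the last step, the fraction equals $(1+x)(2-x)\le9/4$ when $x\le1$, and $(1+x)/x\le2$ when $x>1$. Removing the conditioning, we have $\E[Q_{\sigma_t}-Q_{\sigma_{t-1}}]\le3\rho\epsilon\,q_{t-1}$.

\emph{Summing.} By \eqref{eq:alive} and \eqref{eq:first}, $\E Q_{\sigma_T}\le10\rho V+3\rho V$. Given $\F_{\sigma_T}$, the remaining steps form a walk from $M_{\sigma_T}$, which is empty unless $\sigma_T<N$. Therefore
\[
\E Q_N\le13\rho V+q_T\bar U\le13\rho V+\bar U/2.
\]
Taking the supremum over all walks and rearranging proves the lemma.
\end{proof}

Lemmas~\ref{lem:bellman} and~\ref{lem:chase} give $\epsilon T+\Gamma(\epsilon)/\rho\le2V+52V$. With \eqref{eq:easy}, we obtain $\Phi_T\le(3+5+54)V=62V$. This completes the proof of Theorem~\ref{thm:main}.

\section{Analysis for \texorpdfstring{$\dogd$}{DepthOGD}}\label{app:ogd}

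We begin with facts that hold for any positive input $k$. The margins are positive and nonincreasing, so $\pi(y_t)\ge\delta_t$. Thus $y_t$ lies in the set onto which we project, and
\[
\norm{y_{t+1}-y_t}\le\eta_t\le\rho\pi(y_t),\qquad\norm{y_{t+1}-(y_t-\eta_tg_t)}\le\eta_t.
\]
The first bound says that the states form a $\rho$-path. The pair $(\mu_t,s_t)$ exists by the Karush--Kuhn--Tucker conditions, because $\pi(0)>\delta_t$ and $y_{t+1}$ is interior to $\Y$. The second bound says that $\mu_t\norm{s_t}\le1$.

Suppose $\mu_t>0$. Then $\pi(y_{t+1})=\delta_t$, and so
\begin{equation}\label{eq:super}
\pi(y)\le\delta_t+\ip{s_t}{y-y_{t+1}}\qquad\text{for all }y\in\Y.
\end{equation}
Taking $y=0$ gives $\norm{s_t}\ge r/(2R)$. Also $\norm{s_t}\le1$, since $\pi$ is $1$-Lipschitz. Consequently,
\begin{equation}\label{eq:mult}
\mu_t\le2R/r,\qquad\mu_t\delta_t\le\epsilon_t,\qquad\delta_t\le\epsilon_t\le2R\delta_t/r\le R.
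\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ogd}]
Fix $u\in\Y$. We first show that a binding constraint acts like a strongly convex loss. Suppose $\mu_t>0$, and let $v=(u-y_{t+1})/2$. The definition of $\kappa$ and \eqref{eq:super} give
\[
\frac{\norm v^2}{k(\epsilon_t)}\le\pi_{\epsilon_t}(y_{t+1}+v)\le\delta_t+\ip{s_t}v+\epsilon_t\norm{s_t}=2\delta_t+\ip{s_t}v.
\]
Multiply by $2\mu_t$ and use $\mu_t/k(\epsilon_t)=1/\eta_{t+1}-1/\eta_t$ to get
\begin{equation}\label{eq:key}
\mu_t\ip{s_t}{y_{t+1}-u}\le4\mu_t\delta_t-\frac12\Bigl(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Bigr)\norm{y_{t+1}-u}^2.
\end{equation}
This also holds when $\mu_t=0$, since both sides vanish. Using $g_t=\mu_ts_t+(y_t-y_{t+1})/\eta_t$ and then \eqref{eq:key},
\begin{align*}
\ip{g_t}{y_t-u}&=\ip{g_t}{y_t-y_{t+1}}-\frac{\norm{y_t-y_{t+1}}^2}{2\eta_t}+\frac{\norm{y_t-u}^2-\norm{y_{t+1}-u}^2}{2\eta_t}+\mu_t\ip{s_t}{y_{t+1}-u}\\
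&\le\frac{\eta_t}2+\frac{\norm{y_t-u}^2}{2\eta_t}-\frac{\norm{y_{t+1}-u}^2}{2\eta_{t+1}}+4\mu_t\delta_t.
\end{align*}
Over any initial segment of rounds, the linearized regret is therefore at most
\[
\frac{\eta_1T}2+\frac{R^2}{2\eta_1}+4\sum_t\mu_t\delta_t\le R\sqrt T+\frac{R^2}{r\rho}+4\sum_t\mu_t\delta_t.
\]

Only rounds with $\mu_t>0$ contribute to $\sum_t\mu_t\delta_t$. By \eqref{eq:mult}, those with $\epsilon_t\le\epsilon$ contribute at most $\epsilon T$ in total. Consider a round with $\epsilon_t>\epsilon$. Since $k\ge\kappa\ge R/2$ and $\mu_t\delta_t\le R$,
\[
\delta_t/\delta_{t+1}=1+\rho\mu_t\delta_t/k(\epsilon_t)\in[1,3].
\]
Now $x-1\le2\log x$ on $[1,3]$, and $\epsilon_t\ge\max\{\delta_t,\epsilon\}$. Hence
\[
\mu_t\delta_t=\frac{k(\epsilon_t)}\rho\Bigl(\frac{\delta_t}{\delta_{t+1}}-1\Bigr)\le\frac2\rho\int_{\delta_{t+1}}^{\delta_t}k(\max\{s,\epsilon\})\,\frac{ds}s.
\]
In these rounds $\delta_{t+1}\ge\delta_t/3\ge\epsilon r/(6R)$, by \eqref{eq:mult}. The intervals of integration thus have disjoint interiors and lie in $[\epsilon r/(6R),r/2]$. Summing proves the regret bound. Bounding $k(\max\{s,\epsilon\})$ by $k(\epsilon)$ gives the estimate of the integral.
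\end{proof}

\section{Unknown Curvature: Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

\begin{proof}
Let $B_0=R\sqrt T+R^2/(r\rho)$ and $K=\inf_{0<\epsilon\le R}(\epsilon T+\kappa(\epsilon)/\rho)$. We first obtain regret $O((B_0+K)\log(2T))$ by the doubling trick. For $j\ge0$, set
\[
B_j=2^jB_0,\qquad e_j=\min\{R,B_j/T\},\qquad k_j(s)=\rho B_j\max\{1,e_j/s\}.
\]
In epoch $j$, run $\dogd$ from the origin with input $k_j$ and horizon parameter $T$. Stop once the linearized regret of the epoch exceeds $b_j=B_j(5+8\log(3\sqrt T))$; this test is one linear optimization. Then return to the origin and begin epoch $j+1$.

\emph{Number of epochs.} Suppose $B_j>K$. Then some $\epsilon\le e_j$ has $\kappa(\epsilon)\le\rho B_j$, so $k_j\ge\kappa$ by the monotonicity statements in Proposition~\ref{prop:basic}. Theorem~\ref{thm:ogd}, applied at $e_j\ge R/\sqrt T$, shows that epoch $j$ is never stopped. The values $B_j$ of the epochs which are started therefore sum to $O(B_0+K)$. Each epoch has regret at most $b_j+2R$.

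\emph{Cost of returning.} In every epoch $k_j\ge\rho R\sqrt T$ and $\mu_t\le2R/r$. Thus $1/\delta_t\le1/\delta_1+2\sqrt T/r\le4\sqrt T/r$. If the epoch ends at $y$, concavity shows that $(1-\lambda)y$ has depth at least $r\max\{\lambda,1/(4\sqrt T)\}$ for $\lambda\in[0,1]$. One round can therefore increase $\lambda$ by $(r\rho/R)\max\{\lambda,1/(4\sqrt T)\}$. The return takes $O(\frac R{r\rho}\log(2T))$ rounds and costs $O(B_0\log(2T))$. Summing over epochs gives the claimed bound.

\emph{Choice of origin.} The $\rho$-paths with $j$ steps from $0$ form a convex set, so maximizing $\pi(y_j)$ over them is a convex program. Solve it for $j=1,2,\dots$ until the value is at least $R/(2\rho j)$. By Lemma~\ref{lem:geom}(b), this happens for some $j\le H$. If it has not happened by $j=T$, then $H>T$ and $\Phi_T=RT$, and we stay at $0$. Otherwise follow the maximizing path, at cost at most $2RH$, and run the scheme above with its endpoint as the origin.

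The new radii satisfy $r'\ge R/(2\rho H)$ and $R/2\le R'\le2R$. Hence $B_0'\le2R\sqrt T+8RH$. Also $K'\le2K$, because $\kappa(\epsilon/2)\le2\kappa(\epsilon)$. Since $\kappa\le\Gamma$, and since regret never exceeds $2RT$, the total is $O(\Phi_T\log(2T))$. The lower bound of Theorem~\ref{thm:main} finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:apps}}\label{app:apps}

\subsection{Strongly Convex Bodies}

The logarithm in the lower bound arises because every dyadic scale of the boundary contributes to $\Gamma$.

\begin{lemma}\label{lem:log}
If $n\ge2$ and $0<\epsilon\le R$, then $\Gamma(\epsilon)\ge\frac{r^2}{24R}\log_4(R/\epsilon)$.
\end{lemma}
\begin{proof}
Let $\mathbf e_1,\mathbf e_2$ be coordinate vectors. For $|x|\le r$, put $b(x)=\min\{s:x\mathbf e_1+s\mathbf e_2\in\Y\}$. This function is convex with values in $[-R,0]$. Its one-sided derivatives on $[-r/2,r/2]$ therefore lie in $[-2R/r,2R/r]$.

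Let $\mathcal I_j$ be the partition of $[-r/2,r/2]$ into $2^j$ equal intervals. For $I\in\mathcal I_j$, let $x_I$ be its midpoint, and let $z_I\in\Y$ be the average of $x\mathbf e_1+b(x)\mathbf e_2$ over $x\in I$. Let $\beta_I$ be the increase of the right derivative of $b$ across $I$, so that $\sum_{I\in\mathcal I_j}\beta_I\le4R/r$. For $0\le s\le|I|/2$, convexity gives $b(x_I+s)+b(x_I-s)-2b(x_I)\le s\beta_I$. Since $x_I\mathbf e_1+b(x_I)\mathbf e_2$ is a boundary point,
\[
\pi(z_I)\le\frac1{|I|}\int_Ib(x)\,dx-b(x_I)\le\frac{|I|\beta_I}8.
\]
The mean of $\pi(z_I)$ over $\mathcal I_j$ is thus at most $R4^{-j}/2$. If $4^j\le R/\epsilon$, the mean of $\pi_\epsilon(z_I)$ is at most $\frac32R4^{-j}$.

Let $\psi$ be admissible, and let $A_j$ be the mean of $\psi(z_I)$ over $\mathcal I_j$. The two halves of $I$ give points $z_I\pm v$ with $\norm v\ge|I|/4=r2^{-j}/4$. By \eqref{eq:adm} and Jensen's inequality,
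\[
A_{j+1}-A_j\ge\frac{r^24^{-j}/16}{\frac32R4^{-j}}=\frac{r^2}{24R}\qquad\text{whenever }4^j\le R/\epsilon.
\]
There are at least $\log_4(R/\epsilon)$ such $j\ge0$, and their increments sum to at most $\osc\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Since $\pi_\epsilon\ge\pi$, we have $\kappa\le1/\nu$. Theorem~\ref{thm:ogd} with $\epsilon=R/(\rho T)$ gives the upper bound.

For the lower bound, write $\tau=\rho T$. If $\epsilon\ge R/\sqrt\tau$, then $\epsilon T\ge(R/\rho)\sqrt\tau\ge(R/\rho)\log\tau$. If $\epsilon<R/\sqrt\tau$, then Lemma~\ref{lem:log} gives $\Gamma(\epsilon)\ge\frac{r^2}{48R}\log_4\tau$. Finally, $RT$ is at least both $R\sqrt T$ and $(R/\rho)\log\tau$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:interval}]
Let $\varphi(z)=(1+z)\log(1+z)+(1-z)\log(1-z)$, so that $\varphi''\ge1/\pi$. On a chord with midpoint $z$, depth is at most $2\pi(z)$. The left side of \eqref{eq:adm} for $\varphi$ is therefore at least $v^2/(4\pi(z))$, and $4\varphi$ is admissible for every $\epsilon$. Hence $1/2\le\Gamma(\epsilon)\le8\log2$. As $H\le\lceil1/\rho\rceil$, Theorem~\ref{thm:main} gives the claim.
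\end{proof}

\subsection{Uniformly Convex Bodies}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\theta=1-2/q$. For $z\pm v\in\Y$ and $0<s\le R$,
\[
\pi_s(z)\ge\max\{\nu\norm v^q,\ sr/R\}\ge\nu^{2/q}\norm v^2(sr/R)^\theta.
\]
We may therefore take $k(s)=\nu^{-2/q}(R/(rs))^\theta$. The integral in Theorem~\ref{thm:ogd} is at most $k(\epsilon)(\log(6R/r)+1/\theta)$. Choose $\epsilon=R(\rho T)^{-1/(1+\theta)}$. Then every term other than $R\sqrt T$ is $O(\rho^{-1}(\rho T)^{\theta/(1+\theta)})$, and $\theta/(1+\theta)=(q-2)/(2q-2)$.

Now let $\Y$ be the unit $\ell_q$ ball. For $z\pm v\in\Y$, Clarkson's inequality gives
\[
\norm z_q^q+\norm v_q^q\le\tfrac12\bigl(\norm{z+v}_q^q+\norm{z-v}_q^q\bigr)\le1.
\]
Thus $\pi(z)\ge1-\norm z_q\ge\norm v_q^q/q\ge n^{1-q/2}\norm v^q/q$, and the upper bound applies. For $\epsilon\le1$, take $z=(1-\epsilon)\mathbf e_1$ and $v=\epsilon^{1/q}\mathbf e_2$. Then $z\pm v\in\Y$ and $\pi_\epsilon(z)\le2\epsilon$, so $\Gamma(\epsilon)\ge\epsilon^{-\theta}/2$. It follows that
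\[
\epsilon T+\Gamma(\epsilon)/\rho\ge\tfrac12\rho^{-1}(\rho T)^{\theta/(1+\theta)}.
\]
The right side is at most $T$, so it is also a lower bound for $RT$, and for $\epsilon T$ when $\epsilon>1$. Theorem~\ref{thm:main} gives the matching lower bound.
\end{proof}

\subsection{Flat Boundaries}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The midpoint $z$ of a boundary segment has $\pi_\epsilon(z)\le\epsilon$. Hence $\Gamma(\epsilon)\ge\ell^2/\epsilon$ and $\epsilon T+\Gamma(\epsilon)/\rho\ge2\ell\sqrt{T/\rho}$. The first claim follows from Theorem~\ref{thm:main}.

Suppose the boundary contains no segment, and fix $a>0$. By compactness, the midpoints of chords with $\norm v\ge a$ have depth bounded below by some $c_a>0$. Chords with $\norm v<a$ are handled by Lemma~\ref{lem:geom}(c), and we get
\[
\epsilon\kappa(\epsilon)\le\max\{\epsilon R^2/c_a,\ a^2R/r\}.
\]
Since $a$ is arbitrary, $\kappa(\epsilon)=o(1/\epsilon)$ as $\epsilon\to0$. With $k=\kappa$, the integral in Theorem~\ref{thm:ogd} is then at most $\int_{\epsilon r/(6R)}^R\kappa(s)\,ds/s=o(1/\epsilon)$. Taking $\epsilon=b/\sqrt T$ gives $\limsup_TV_T/\sqrt T\le R+4b$ for every $b>0$.
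\end{proof}

\begin{proof}[Proof for Example~\ref{ex:wedge}]
The set $K$ lies in a cone with apex $(1,0)$ and half-angle $\arcsin r$. A point of this cone within distance $\epsilon$ of the apex is within distance $\epsilon r$ of one of its sides. The chord with $z=(1,0,0)$ and $v=(0,0,1)$ therefore gives $\Gamma(\epsilon)\ge1/(r\epsilon)$, and so $\Phi_T\ge\min\{T,2\sqrt{T/(r\rho)}\}$. The matching upper bound is $\Phi_T\le\min\{RT,5R\sqrt{\Lambda T}\}$ from Section~\ref{sec:main}.
\end{proof}

\end{document}
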